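# Quadratic Lower Bounds on the PAC-Bayesian Complexity of Momentum and Asynchronous SGD in a Gaussian Location Model

Claude

*Autonomous unpublished manuscript*

Sun, Yang, Xun and Zhang tune quasi-hyperbolic momentum (QHM) and asynchronous SGD (ASGD) through PAC-Bayesian bounds whose posterior is the law of the iterate. Once the dimension $d$ reaches the sample size $N$, the gradient covariance on the training set is singular and these bounds are infinite. This article asks how far an exact posterior or a better prior can repair them. The setting is a Gaussian location model with a diagonal quadratic loss of condition number $\kappa$.

***Centralized* SGD:** Let $H=\min\{(1-\beta)^{-1},(1-\nu)^{-1/2}\}$, where $\beta$ is the momentum and $\nu$ the instant discount factor. Suppose the learning rate is at most half its stability limit. For every batch size and every data-independent prior, the KL term of stationary QHM is at least of order $d^2/(N(H+\log\kappa))$, up to explicit error terms. An example with Gaussian gradient noise attains this order. For $d=N^\gamma$ with $1<\gamma<2$, bounded $\kappa$ and $\nu\ge\beta$, the threshold for a non-vacuous bound under Gaussian noise is $H\asymp(d/N)^2$. In the same range of $d$ and $\kappa$, the recommended value $\nu=1/2$ gives a vacuous bound for every $\beta$.

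***Distributed* SGD:** For finite runs of multistage QHM and of ASGD with bounded delays, the KL term is at least $c_0d^2/(N\log\kappa)-C_0d\log d$. This requires a standard step-size condition, a polynomially bounded initialization, and a run long enough to halve the influence of that initialization.

Additional Key Words and Phrases: PAC-Bayes, lower bounds, momentum, stationary distribution, overparameterization

## 1 INTRODUCTION

A stochastic optimizer trained on a sample $S$ of size $N$ outputs a random parameter $\theta\in\mathbb R^d$ with some law $Q_S$. For a loss with values in $[0,1]$ and a prior $P$ independent of $S$, the PAC-Bayesian theorem [16], in the form used in [18], gives with probability $1-\epsilon$

$$\mathcal R(Q_S)-\hat{\mathcal R}(Q_S)\le\sqrt{\frac{\mathrm{KL}(Q_S\|P)+\log\frac1\epsilon+\log N+2}{2N-1}}.\tag{1}$$

The bound is vacuous when $\mathrm{KL}(Q_S\|P)\ge2N$. Sun et al. [18] take $Q_S$ to be the stationary law of QHM or of a momentum model of ASGD, and derive tuning rules from (1). One of these rules is to keep $\nu=1/2$ and send $\beta\to1$.

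### 1.1 Motivation

Theorems 3 and 5 of [18] contain the term $-\frac12\log\det(\Sigma A^{-1})$, where $A$ is the Hessian and $\Sigma$ is the covariance of the per-example gradients. Mini-batches are drawn from $S$, so $\Sigma$ has rank at most $N-1$. The term is therefore infinite for $d\ge N$, although the tuning rules are intended for large $d$.

This could be an artifact of the calculation. The determinant formula in [18] treats the stationary covariance as commuting with $A$. In general it does not commute, and it can have full rank even when $\Sigma$ has rank one. Directions with different curvatures filter the same noise differently, and so become partly decorrelated. The question is whether this effect, helped by the best possible prior, can make (1) useful.

### 1.2 Contribution

We answer the question in a model where the loss is exactly quadratic and the noise covariance is exactly constant, as [18] assumes.

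1. **A lower bound for every prior (Theorem 1).** Within half the stability limit, stationary QHM has divergence at least of order $d^2/(N\ell)$, up to explicit error terms. Here $\ell$ counts the curvature scales that the optimizer can distinguish. The bound holds for true mini-batch noise and for its Gaussian approximation.
2. **A matching example (Theorem 2).** Under Gaussian noise, strong momentum attains this order. For $d=N^\gamma$, $1<\gamma<2$, and bounded condition number, the threshold is $1-\beta\asymp(N/d)^2$ for heavy ball and $1-\beta\asymp(N/d)^4$ for Nesterov momentum. No fixed $\nu<1$ reaches it.
3. **Schedules and delays (Theorem 3).** A quadratic lower bound also holds without stationarity, under the conditions of Section 6. These cover the step sizes in the convergence theorem of [18].

The closest earlier results bound the eigenvalues of Lyapunov equations with low-rank right-hand side [2, 17]. They imply quadratic growth for plain SGD and an isotropic Gaussian prior when $d\gg N\log\kappa$. Theorem 1 covers all priors and all momentum parameters. It also locates the transition at $d\asymp N\sqrt\ell$, well before eigenvalue decay sets in at $d\approx N\ell$.

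### 1.3 Article Organization

Section 2 gives the model and Section 3 the entropy inequality behind both lower bounds. Sections 4 and 5 treat stationary QHM, and Section 6 treats schedules and delays. Section 7 discusses related work. Three lemmas are proved in the Appendix.

## 2 BACKGROUND

Throughout, $d\ge N\ge3$ and $n=N-1$. The symbols $c_0,C_0,C$ denote positive absolute constants that may change between statements. We write $a\asymp a'$ when $a/a'$ lies between two such constants.

### 2.1 The Gaussian Location Model

**Assumption 1.** The sample $S=(z_1,\dots,z_N)$ is i.i.d. from $\mathcal N(0,\mathrm{diag}(\sigma_i^2))$ with $\sigma_i>0$. The training loss is $\frac12(\theta-z)^TA(\theta-z)$, where $A=\mathrm{diag}(\lambda_i)$, $\lambda_i\in[\mu,L]$, $\mu>0$ and $\kappa=L/\mu\ge2$.

Rescaling coordinates commutes with the algorithms below and maps priors to priors. We therefore take $\sigma_i=1$ in all proofs. The training loss is unbounded, but (1) applies to any $[0,1]$-valued evaluation loss with the same KL term, which is our object of study.

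Let $\bar z$ be the sample mean and $\Pi=I-\mathbf 1\mathbf 1^T/N$. Let $Z_i\in\mathbb R^N$ collect the $i$th coordinates of the data. The vectors $Y_i=\Pi Z_i$ are independent standard Gaussians in an $n$-dimensional space, and they are independent of $\bar z$.

**Assumption 2.** The stochastic gradient is $\hat g_k=A(\theta_k-\bar z-\sum_j\omega_{k,j}z_j)$, with $\omega_k$ i.i.d. and independent of $S$. We allow two noise models.

- *Mini-batch noise:* $\omega_k+\mathbf 1/N$ is the frequency vector of $b$ uniform draws with replacement.
- *Gaussian noise*, as in [15, 18]: $\omega_k\sim\mathcal N(0,\Pi/(Nb))$.

In both models $\omega_k$ has mean zero and covariance $\Pi/(Nb)$.

### 2.2 Quasi-hyperbolic Momentum

For $\alpha>0$, $\beta\in[0,1)$ and $\nu\in[0,1]$, QHM [14] is

$$m_k=(1-\beta)\hat g_k+\beta m_{k-1},\qquad\theta_{k+1}=\theta_k-\alpha[(1-\nu)\hat g_k+\nu m_k].$$

Heavy ball is $\nu=1$ and Nesterov momentum is $\nu=\beta$. Put

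$$c=1-\beta\nu,\qquad\varepsilon=\beta(1-\nu),\qquad\phi(\zeta)=-\frac{(\zeta-1)(\zeta-\beta)}{\alpha(c\zeta-\varepsilon)}.$$

If $\zeta$ denotes the forward shift, the update reads $\hat g=\phi(\zeta)\theta$. The recursion at curvature $\lambda$ is stable exactly when

$$0<\lambda<\lambda_{\max}:=\phi(-1)=\frac{2(1+\beta)}{\alpha(1+\beta-2\beta\nu)}$$

(see [7]). For such $\lambda$, expand $\lambda/(\lambda-\phi(\zeta))=\sum_{k\ge1}a_k(\lambda)\zeta^{-k}$. The stationary law $Q_S$ is the law, given $S$, of the vector with coordinates

$$\theta_i=\bar z_i+\langle f_i,Z_i\rangle,\qquad f_i=\sum_{k\ge1}a_k(\lambda_i)\,\omega_{-k}\perp\mathbf 1.\tag{2}$$

Define $K(\lambda,\lambda')=\sum_ka_k(\lambda)a_k(\lambda')$ and $K_{ij}=K(\lambda_i,\lambda_j)$. Let $e_\lambda$ be the function $\lambda/(\lambda-\phi)$ normalized in $L^2$ of the uniform probability measure on the unit circle. By Parseval's identity,

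$$\rho_{ij}:=\frac{K_{ij}}{\sqrt{K_{ii}K_{jj}}}=\langle e_{\lambda_i},e_{\lambda_j}\rangle.$$

With $V_i:=\mathbb E\|f_i\|^2=nK_{ii}/(Nb)$, equation (2) gives

$$\mathrm{Cov}(\theta\mid S)_{ij}=\sqrt{V_iV_j}\;\rho_{ij}\,\langle Y_i,Y_j\rangle/n.\tag{3}$$

## 3 LOGICAL FRAMEWORK: HOW TO HANDLE ALL PRIORS AT ONCE?

The average divergence from any prior is at least a mutual information [20]. We apply this fact conditionally on an event, which yields statements that hold with high probability.

**Lemma 1.** *Let $\theta$ be a square-integrable function of $S$ and of independent randomness $\omega$. Suppose that, given $\omega$, its coordinates are independent Gaussians with variances $v_i(\omega)$ bounded away from zero. Let $\mathcal E$ be an event determined by $S$ with $\Pr(\mathcal E)\ge\delta$. Then for every prior $P$,*

$$\mathbb E[\mathrm{KL}(Q_S\|P)\mid\mathcal E]\ge\frac12\sum_i\mathbb E\log v_i-\frac12\mathbb E[\log\det\mathrm{Cov}(\theta\mid S)\mid\mathcal E]-\sqrt{\frac d{2\delta}}-\log\frac1\delta.$$

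*Proof.* Work conditionally on $\mathcal E$, which leaves $\omega$ independent of $S$ and its law unchanged. The left side is at least $I(\theta;S)=h(\theta)-h(\theta\mid S)$, where $h$ is differential entropy. Since Gaussians maximize entropy,

$$h(\theta\mid S)\le\tfrac12\mathbb E[\log\det(2\pi e\,\mathrm{Cov}(\theta\mid S))\mid\mathcal E],$$

where the value $-\infty$ is allowed.

Given $\omega$ and $\mathcal E$, the density of $\theta$ is at most $1/\delta$ times its Gaussian density given $\omega$ alone. Hence

$$h(\theta)\ge h(\theta\mid\omega)\ge\tfrac12\sum_i\mathbb E\log(2\pi v_i)+\tfrac12\mathbb E[\chi\mid\mathcal E]-\log\tfrac1\delta,$$

where $\chi$, the sum of the squared standardized coordinates, is unconditionally $\chi^2_d$. For any $X$, Cauchy–Schwarz gives

$$|\mathbb E[X\mid\mathcal E]-\mathbb EX|\le\sqrt{\mathrm{Var}(X)/\delta}.\tag{4}$$

Thus $\mathbb E[\chi\mid\mathcal E]\ge d-\sqrt{2d/\delta}$, and the claim follows. □

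We use the lemma as follows. Suppose its right side is at least $B$ for every event $\mathcal E\subseteq\mathcal G$ of probability at least $\delta$. Then $\mathcal G\cap\{\mathrm{KL}(Q_S\|P)<B\}$ has probability less than $\delta$, since otherwise we could take it as $\mathcal E$.

## 4 HOW SMALL CAN THE BOUND BE FOR QHM?

### 4.1 Lower Bound Theorem

Define, with $1/0=\infty$,

$$\ell=\log\kappa+\min\left\{\sqrt{\frac{\alpha L}{1-\beta}},\frac1{\sqrt{1-\nu}}\right\},\qquad H=\min\left\{\frac1{1-\beta},\frac1{\sqrt{1-\nu}}\right\}.$$

If $L\le\lambda_{\max}/2$, then $\alpha L\le2/(1-\beta)$, and so $\ell\le\log\kappa+\sqrt2H$.

**Theorem 1.** *Under Assumptions 1 and 2, with either noise model, let $L\le\lambda_{\max}/2$ and $b\ge1$. For every prior $P$ independent of $S$ and every $\delta\in(0,1)$, the stationary law satisfies*

$$\mathrm{KL}(Q_S\|P)\ge c_0\frac{d^2}{N\ell}-C_0\left(\frac{d\log d}N+\sqrt{\frac d\delta}\right)$$

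*with probability at least $1-2\delta-2de^{-n/8}$.*

*Remark 4.1 (Scope).* The prior may depend on $A$, the data distribution and all hyperparameters. The batch size does not appear in the bound. Lowering $b/\alpha$ by shrinking the batch widens the posterior but leaves its correlations (3) unchanged.

The proof relies on two lemmas, proved in the Appendix.

**Lemma 2 (Curvature scales).** *If $L\le\lambda_{\max}/2$, then $K(\lambda,\lambda)\le C\ell^2$ on $[\mu,L]$. Moreover, $[\mu,L]$ splits into $J\le C\ell$ intervals on each of which:*

1. *$\langle e_\lambda,e_{\lambda'}\rangle\ge1/2$ for all $\lambda,\lambda'$;*
2. *for every $j\ge0$, all $e_\lambda$ lie within distance $10^{-j}$ of one subspace of dimension at most $j$.*

Let $u_i=Y_i/\|Y_i\|$ and $G_{ij}=\rho_{ij}\langle u_i,u_j\rangle$. By (3), $G$ is the correlation matrix of $Q_S$.

**Lemma 3 (Entropy deficit).** *If $L\le\lambda_{\max}/2$, then with probability at least $1-\delta-2de^{-n/8}$,*

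$$-\frac12\log\det G\ge\frac{d^2/J-d}{576\,n}-\sqrt{\frac d\delta}.$$

### 4.2 Proof of Theorem 1

If $\ell>d$, the claimed bound is negative for suitable constants, so assume $\ell\le d$. By (2), Lemma 1 applies with $v_i=1/N+\|f_i\|^2$.

We first show that

$$\mathrm{Var}\,\|f_i\|^2\le2V_i^2/n.\tag{5}$$

For Gaussian noise, $\|f_i\|^2/V_i$ has the law of $\chi_n^2/n$, which gives (5). For mini-batch noise, index the individual draws by $r$. Let $j_r$ be the sampled index and $\gamma_r$ its coefficient in $f_i$. Then

$$\|f_i\|^2=\frac nN\sum_r\gamma_r^2+2\sum_{r<r'}\gamma_r\gamma_{r'}\left(1_{\{j_r=j_{r'}\}}-\frac1N\right).$$

The centered indicators are pairwise independent with variance $n/N^2$. The first term equals $V_i$, and (5) follows.

Put $X=v_i/\mathbb Ev_i$, so that $X\ge1/(1+NV_i)$. Treating $X\ge1/2$ and $X<1/2$ separately gives

$$X-1-\log X\le(X-1)^2\,[1+4\log(1+NV_i)].$$

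Lemma 2 gives $V_i\le Cd^2$. Taking expectations and using (5),

$$\mathbb E\log v_i\ge\log V_i-C(\log d)/N.$$

On the other hand, (3) yields

$$\log\det\mathrm{Cov}(\theta\mid S)=\sum_i\log V_i+\sum_i\log\frac{\|Y_i\|^2}n+\log\det G.$$

The terms of the middle sum are independent, with nonpositive mean and variance at most $\pi^2/6$. By (4), that sum has conditional mean at most $\sqrt{2d/\delta}$. The terms $\log V_i$ cancel in Lemma 1, leaving

$$\mathbb E[\mathrm{KL}(Q_S\|P)\mid\mathcal E]\ge\mathbb E\left[-\tfrac12\log\det G\mid\mathcal E\right]-C\left(\frac{d\log d}N+\sqrt{\frac d\delta}\right).$$

Take $\mathcal G$ to be the event of Lemma 3 and use $J\le C\ell$. □

## 5 HOW MUCH MOMENTUM IS ENOUGH?

### 5.1 A Matching Example

**Theorem 2.** *Fix $\beta,\nu$ with $H\ge3$ and any $b\ge1$. Under Assumptions 1 and 2 with Gaussian noise, set*

$$\mu=\frac L2,\qquad\lambda_i=\frac L2+\frac{iL}{2d},\qquad\alpha=\frac{(1-\beta)H^2}{4L},\qquad P=\mathcal N\big(0,\mathrm{diag}(\sigma_i^2V_i)\big).$$

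*Then $L\le\lambda_{\max}/2$, $\ell=\log2+H/2$ and $V_i\asymp\alpha L/b$. For every $\delta\in(0,1)$,*

$$\mathrm{KL}(Q_S\|P)\le\frac{C_0}\delta\left(\frac{d^2}{NH}+\frac dN\Big(1+\frac b{\alpha L}\Big)\right)$$

*with probability at least $1-\delta-d\exp\big(-c_0N/((1+d/H)\log d)\big)$.*

*Remark 5.1 (The prior).* Choosing $\sigma_i^2\propto1/V_i$ makes $P$ isotropic, as in [18]. The prior is centered at the population mean. The example thus shows that Theorem 1 is sharp, and is not a recipe for choosing priors.

The proof uses a closed form for $K$. Put

$$p=\frac{1-\beta}c,\qquad\bar p=1-p=\frac\varepsilon c,\qquad x_0=\frac{1-\beta}\alpha,\qquad\Lambda=\frac{x_0}{c^2}.$$

**Lemma 4 (Exact kernel).** *For $\lambda,\lambda'\in(0,\lambda_{\max})$, let $t=\lambda/\Lambda$ and $g=c+\bar pt$, and define $t',g'$ likewise. Let $U=tg'+t'g$ and $W=g+g'-pgg'$. Then*

$$K(\lambda,\lambda')=\frac{p\,tt'\,(W+\bar pU)}{\beta(t-t')^2+UW-p^2tt'gg'}.$$

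*Proof of Theorem 2.* We have $\beta\ge2/3$, $\varepsilon\le H^{-2}$ and $c=(1-\beta)+\varepsilon\le4/(3H)$. Hence

$$T:=L/\Lambda=c^2H^2/4\le4/9,\qquad\bar pT\le c/4.$$

Since $\lambda_{\max}\ge2\Lambda$, it follows that $L\le\lambda_{\max}/2$. The value of $\ell$ is immediate.

For $t,t'\in[T/2,T]$ we have $g,g'\in[c,5c/4]$ and $pg\le1$. Therefore

$$W\in[c,\tfrac52c],\qquad U\in[cT,\tfrac52cT],\qquad W+\bar pU\in[c,4c],$$

$$UW-p^2tt'gg'\in[\tfrac{11}{36}c^2T,\tfrac{25}4c^2T].$$

Lemma 4 now gives

$$K_{ii}\asymp\frac{pT}c=\alpha L,\qquad0<\rho_{ij}\le\frac C{1+H^2(i-j)^2/d^2}.$$

In particular, every row sum of $\rho$ is at most $C(1+d/H)$, and so is $\|\rho\|$.

Let $\tilde G_{ij}=\rho_{ij}\langle Y_i,Y_j\rangle/n$. Since $Q_S$ is Gaussian with covariance (3),

$$\mathrm{KL}(Q_S\|P)=\frac12\sum_i\frac{\bar z_i^2}{V_i}+\frac12\mathrm{tr}(\tilde G-I-\log\tilde G).$$

The first term has mean at most $Cbd/(N\alpha L)$. When $\tilde G\succeq I/4$, the second is at most $\|\tilde G-I\|_F^2$, and

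$$\mathbb E\|\tilde G-I\|_F^2=\frac1n\Big(d+\sum_{i,j}\rho_{ij}^2\Big)\le\frac{Cd}N\Big(1+\frac dH\Big).$$

By Markov's inequality, it remains to bound the probability that $\tilde G\succeq I/4$ fails.

As in [5], write $\tilde G=\frac1n\sum_{j=1}^nD_j\rho D_j$, where the $D_j$ are independent diagonal matrices with standard Gaussian entries. Discard the summands with $\|D_j\|^2>8\log d$, which only decreases $\tilde G$. By sign symmetry the remaining sum has mean $aI$, and Cauchy–Schwarz gives $a\ge1-\sqrt{6/d^3}\ge1/2$. Each remaining summand has norm at most $R=8\|\rho\|(\log d)/n$.

The matrix Chernoff bound [19] states that a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$ and with total mean $aI$, dominates $aI/2$ except with probability $de^{-a/(8R)}$. This gives the stated probability. □

### 5.2 The Momentum Threshold

**Corollary 5.1.** *Let $d=\lceil N^\gamma\rceil$ with $1<\gamma<2$ fixed, and let $N\to\infty$.*

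1. *Suppose $H+\log\kappa=o((d/N)^2)$ and $L\le\lambda_{\max}/2$. Then $\mathrm{KL}(Q_S\|P)/N\to\infty$ in probability, for all batch sizes, all priors and both noise models.*
2. *Suppose $H/(d/N)^2\to\infty$ and $\nu\ge\beta$. Then the example of Theorem 2 with $b=\lceil\alpha L\log N\rceil$ has $\mathrm{KL}(Q_S\|P)/N\to0$ in probability, while $V_i=O(1/\log N)$.*

*Proof.* For (1), take $\delta=1/\log N$ in Theorem 1. Both error terms are $o(N)$.

For (2), the condition $\nu\ge\beta$ gives $H^2\ge1/(1-\beta)$, so $\alpha L\ge1/4$ and $b/(\alpha L)\le\log N+4$. The bracket in Theorem 2 is then $o(N)$. Also $d/H=o(N^{2-\gamma})$, so the exponential failure probability vanishes. Let $\delta\to0$ slowly. □

For bounded $\kappa$, the corollary separates the common momentum schemes.

| Scheme | $H$ | Threshold for a non-vacuous bound |
|---|---|---|
| Heavy ball | $(1-\beta)^{-1}$ | $1-\beta\asymp(N/d)^2$ |
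| Nesterov | $(1-\beta)^{-1/2}$ | $1-\beta\asymp(N/d)^4$ |
| Fixed $\nu<1$, including $\nu=1/2$ | $O(1)$ | never reached |

*Remark 5.2 (Implicit momentum).* Theorem 5 of [18] models ASGD with $M$ workers by heavy ball with $\beta=1-1/M$. In the setting of part (1), the stationary law of that heavy ball gives a vacuous bound whenever $M=o((d/N)^2)$.

## 6 CAN SCHEDULES OR ASYNCHRONY HELP?

We now drop stationarity and Assumption 2. Consider any finite run

$$\theta_{k+1}=\theta_k-\sum_{s\le k}\gamma_{k,s}A(\theta_s-\hat z_{k,s}),\qquad\gamma_{k,s}\ge0,\tag{6}$$

where $\hat z_{k,s}$ is the mean of some mini-batch. The coefficients and batch indices may be random, but must be independent of $S$. Write $\gamma_k=\sum_s\gamma_{k,s}$, and let $Q_S$ be the law of the last iterate.

**Theorem 3.** *Under Assumption 1, let $\theta_0$ be deterministic with $|\theta_{0,i}|\le d\sigma_i$. Suppose that almost surely:*

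- *(a) $L\sum_{s\le k}\gamma_{k,s}\sum_{r=s}^k\gamma_r\le\gamma_k/3$ for every $k$;*
- *(b) for each $i$, the noiseless run on $\lambda_ix^2/2$ started at $x=1$ ends at a value at most $1/2$.*

*Then for every prior $P$ independent of $S$, with probability at least $1-1/d$,*

$$\mathrm{KL}(Q_S\|P)\ge c_0\frac{d^2}{N\log\kappa}-C_0\,d\log d.$$

Under these conditions, (1) is vacuous with high probability once $d\ge CN\log\kappa\log d$, however long the run is. Some condition like (b) is necessary, because a run that never moves has zero divergence from a suitable prior.

*Remark 6.1 (ASGD).* With delays $\tau_k\le\tau$, we have $\gamma_{k,s}=\alpha1_{\{s=k-\tau_k\}}$. Condition (a) holds if $\alpha L(\tau+1)\le1/3$.

*Remark 6.2 (Multistage QHM).* Algorithm 1 of [18] resets the momentum buffer at each stage. Within a stage,

$$\gamma_{k,k-j}=\alpha\big[(1-\nu)1_{\{j=0\}}+\nu(1-\beta)\beta^j\big],$$

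truncated at the start of the stage. Truncation cannot increase the mean lag $\nu\beta/(1-\beta)$. So (a) holds if every stage satisfies

$$\alpha L\Big(1+\frac{\beta\nu}{1-\beta}\Big)\le\frac13.$$

Theorem 4 of [18] takes $\nu=1/2$ and $\alpha\beta\nu/(1-\beta)=1/(48\sqrt2L)$. This meets the condition whenever $\beta\ge1/2$.

*Proof of Theorem 3.* By linearity, the last iterate is

$$\theta=\theta_0+\sum_jF_j(A)(z_j-\theta_0),$$

where the $F_j$ are polynomials depending on the algorithm's randomness. Condition (b) says $\sum_jF_j(\lambda_i)\ge1/2$. So Lemma 1 applies with $v_i=\sum_jF_j(\lambda_i)^2\ge1/(4N)$.

*Step 1: complex curvatures.* Let $x\in[\mu,L]$ and $w\in\mathbb C$ with $|w-x|\le x/2$. Then $|w|\le3L/2$ and $\mathrm{Re}\,w\ge0.8|w|$. We claim that $\sum_j|F_j(w)|\le5$.

Run the scalar version of (6) with curvature $w$, initial value $\xi_0=0$ and complex data $y_j$ of modulus one. It can be written as

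$$\xi_{k+1}=(1-w\gamma_k)\xi_k+w\sum_s\gamma_{k,s}(\xi_k-\xi_s+\hat y_{k,s}).$$

Suppose $|\xi_s|\le5$ for all $s\le k$. Then $|\xi_{r+1}-\xi_r|\le6|w|\gamma_r$ for $r<k$. Using $|1-a|\le1-\mathrm{Re}\,a+|a|^2/2$ and then (a),

$$|\xi_{k+1}|\le5-3|w|\gamma_k+6|w|^2\sum_s\gamma_{k,s}\sum_{r=s}^k\gamma_r\le5.$$

By induction the final value $\sum_jF_j(w)y_j$ has modulus at most 5. Choosing the phases of the $y_j$ proves the claim.

*Step 2: a nearby subspace.* Cover $[\mu,L]$ by $J\le C\log\kappa$ disjoint intervals $[x,9x/8)$ with $x\in[\mu,L]$. Put $m=\lfloor d/(2JN)\rfloor$. By Cauchy's estimates, the first $m$ Taylor terms at $x$ approximate the vector $(F_j(\lambda))_j$ on such an interval with Euclidean error at most $7\cdot4^{-m}$.

Let $R^2=\sum_j\|z_j-\theta_0\|^2$. Then $\|\theta-\theta_0\|\le5R$. Moreover, $\theta-\theta_0$ lies within $7\cdot4^{-m}R$ of the span of the vectors $1_I(A)A^r(z_j-\theta_0)$, where $I$ ranges over the intervals, $r<m$ and $j\le N$. This span depends only on $S$ and has dimension at most $JmN\le d/2$.

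All eigenvalues of $\mathrm{Cov}(\theta\mid S)$ are thus at most $49R^2$, and at least half are at most $49R^216^{-m}$. Hence

$$\tfrac12\log\det\mathrm{Cov}(\theta\mid S)\le d\log(7R)-dm\log2.$$

*Step 3: conclusion.* If $\Pr(\mathcal E)\ge1/d$, then $\mathbb E[R^2\mid\mathcal E]\le2d^5$. Lemma 1 with $\delta=1/d$ and Jensen's inequality give

$$\mathbb E[\mathrm{KL}(Q_S\|P)\mid\mathcal E]\ge dm\log2-Cd\log d.$$

Take $\mathcal G$ to be the whole sample space. □

## 7 RELATED WORK

### 7.1 Stationary Distributions

Mandt et al. [15] developed the Gaussian description of stationary SGD, and He et al. [9] combined it with PAC-Bayes. Gitman et al. [7] and Liu et al. [12] derived covariance equations for QHM. Lemma 4 solves the scalar cross-covariance problem underlying those equations. Chaudhari and Soatto [4] observed that gradient noise in deep networks has very low rank. Camuto et al. [3] showed that true mini-batch noise can produce fractal stationary laws, and our upper bound makes no claim for that noise model.

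### 7.2 Low-rank Lyapunov Equations

Penzl [17] and Beckermann and Townsend [2] proved geometric eigenvalue decay for these equations by rational approximation. The Taylor expansions in Lemma 2 and Theorem 3 are elementary versions of their idea. Lindmark and Altafini [11] observed that weakly damped oscillatory modes are cheap to control with few inputs. Theorem 2 exploits the same phenomenon.

### 7.3 Limits of Information-theoretic Bounds

Haghifam et al. [8], Livni [13] and Attias et al. [1] exhibited convex problems on which such bounds fail. The last two apply to all sufficiently accurate learners. Our bounds apply to specific optimizers, but they grow quadratically in $d$ and show how the failure depends on the hyperparameters.

## 8 CONCLUSIONS

In the Gaussian location model with $d=N^\gamma$, $1<\gamma<2$, and bounded $\kappa$, neither an exact covariance nor a better prior rescues the PAC-Bayesian bound at $\nu=1/2$, for learning rates up to half the stability limit. Under Gaussian noise the bound can be rescued, at the price of $H\gtrsim(d/N)^2$.

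These are limits on the bound and not on generalization itself. At stationarity, the expected generalization gap of the quadratic loss is $2/N$ times the optimal risk for every stable choice of hyperparameters. We have not treated learning rates near the stability limit, unbounded delays, or priors that use part of the sample.

## A APPENDIX

### A.1 Proof of Lemma 2

Substitute $s=(1-\zeta)/p$, which gives

$$\phi=\Lambda\,\frac{s(c-s)}{1-s}.\tag{7}$$

On $|\zeta|=1$ put $r=|s|^2\in[0,4/p^2]$. Then $\mathrm{Re}\,s=pr/2$ and $|1-s|^2=1+\bar pr$. Writing $\phi=X+iY$, we obtain

$$\frac X\Lambda=\frac{pr}2+\Big(1-\frac p2\Big)\frac{\beta\nu r}{1+\bar pr},\qquad\frac{|Y|}\Lambda=\sqrt r\,\sqrt{1-\frac{p^2r}4}\;\frac{c+\bar pr}{1+\bar pr}.$$

We need three facts about $X$.

- $X\le\Lambda r$.
- $X\le4\Lambda\sqrt r$. Indeed $pr/2\le\sqrt r$. Also $\sqrt r/(1+\bar pr)\le3$, because $\sqrt r\le3$ when $\bar p\le1/3$, and otherwise the ratio is at most $1/(2\sqrt{\bar p})$.
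- $X\ge\lambda_{\max}p^2r/4$, because $X$ is concave in $r$ with endpoint values $0$ and $\lambda_{\max}$.

Define

$$\psi_1(x)=\sqrt{x_0x}\,(1+\varepsilon x/x_0),\qquad\psi(x)=\min\{x,\psi_1(x)\}.$$

Suppose $X\le3\lambda_{\max}/4$, so that $1-p^2r/4\ge1/4$. If $\bar pr\le1$, then $|Y|\ge\Lambda\sqrt r(c+\bar pr)/4\ge\psi_1(X)/4$. If $\bar pr>1$, then $|Y|\ge\Lambda\sqrt r/4\ge X/16$. In both cases $|Y|\ge\psi(X)/16$.

The function $\psi$ is increasing and satisfies $\psi(2x)\le3\psi(x)$. For $x\in[\mu,L]$, treating $|X-x|\le x/2$ and $|X-x|>x/2$ separately gives

$$|x-\phi(\zeta)|\ge\psi(x)/48\qquad\text{for all }|\zeta|=1.\tag{8}$$

Let $m_0=\min\{\sqrt{L/x_0},\varepsilon^{-1/2}\}$. Then $m_0\le3(\ell-\log\kappa)$. This is clear for $\beta\ge1/2$, and for $\beta<1/2$ it follows from $\sqrt{L/x_0}\le\sqrt2/(1-\beta)\le3$. Substituting $x=x_0u^2$,

$$\frac x{\psi(x)}\le\max\{1,m_0\}\le3\ell,\qquad\int_\mu^L\frac{dx}{\psi(x)}\le\log\kappa+\pi m_0\le10\ell.$$

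The first inequality and (8) give $K(x,x)\le(144\ell)^2$.

Starting at $\mu$, use consecutive intervals $[x,x+\psi(x)/480)$. Each complete interval contributes at least $1/1440$ to the integral, so $J\le C\ell$.

For $\lambda$ in the interval with left endpoint $x$, set $q=(x-\lambda)/(x-\phi)$. By (8), $|q|\le1/10$ on the circle. Moreover,

$$\frac1{\lambda-\phi}=\frac1{(x-\phi)(1-q)}=\sum_{k<j}\frac{(x-\lambda)^k}{(x-\phi)^{k+1}}+\frac{q^j}{\lambda-\phi}.$$

The second equality proves property (2). The first shows that the angle between $e_\lambda$ and $e_x$ is at most $\arcsin(1/9)$, which proves property (1). □

### A.2 Proof of Lemma 3

Group the coordinates into blocks $B$ according to the intervals of Lemma 2. Fischer's inequality [10] gives $\det G\le\prod_B\det G_B$. Let $m$ denote the size of a block.

*Large blocks, $m\ge2n$.* Put $k=\lfloor m/n\rfloor\ge2$ and keep only $nk$ coordinates. Since $G$ has unit diagonal, Fischer's inequality shows that this cannot decrease the determinant.

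The retained matrix is the Gram matrix of the unit vectors $e_{\lambda_i}\otimes u_i$. By Lemma 2, these lie within $10^{-j}$ of a subspace of dimension at most $jn$. Hence the eigenvalues after the largest $jn$ sum to at most $nk\,100^{-j}$. Applying the arithmetic–geometric mean inequality to consecutive groups of $n$ eigenvalues,

$$-\frac12\log\det G_B\ge\frac n2\sum_{j<k}\log\frac{100^j}k\ge\frac{\log10-1}2\,nk(k-1)\ge\frac{m^2}{7n}.$$

*Small blocks, $m<2n$.* An $m\times n$ standard Gaussian matrix has norm greater than $\sqrt m+\sqrt n+t$ with probability at most $e^{-t^2/2}$ [6]. Take $t=\sqrt n/2$. The Chernoff bound also gives $\Pr(\chi_n^2<n/4)\le e^{-n/8}$.

So, except with probability $2de^{-n/8}$, the Gram matrix $R_B$ of the $u_i$ in every small block has norm at most 36. The Schur product theorem [10] gives $\rho_B\circ(36I-R_B)\succeq0$, that is, $\|G_B\|\le36$. Using $x-1-\log x\ge(x-1)^2/(2\max\{1,x\})$ and $\rho_{ij}\ge1/2$,

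$$-\frac12\log\det G_B\ge\frac{\|G_B-I\|_F^2}{144}\ge\frac1{288}\sum_{i<j\in B}\langle u_i,u_j\rangle^2.$$

By rotation invariance, the variables $\langle u_i,u_j\rangle^2$ are pairwise independent, with mean $1/n$ and variance at most $2/n^2$. The small blocks contain at most $dn$ pairs, so the total sum has variance at most $d$. By Chebyshev's inequality, it falls more than $\sqrt{d/\delta}$ below its mean with probability at most $\delta$.

Adding the two cases gives

$$-\frac12\log\det G\ge\sum_B\frac{m_B(m_B-1)}{576\,n}-\sqrt{\frac d\delta}.$$

Finally, $\sum_Bm_B^2\ge d^2/J$ by Cauchy–Schwarz. □

### A.3 Proof of Lemma 4

Let $\eta=c+t=g+pt$ and $y=1/(s^2-\eta s+t)$, with primed versions for $\lambda'$. By (7), $\lambda/(\lambda-\phi)=t(1-s)y$. Put $m_{ij}=\langle s^iy,s^jy'\rangle$ for $i,j\in\{0,1\}$. Then

$$K(\lambda,\lambda')=tt'(m_{00}-m_{10}-m_{01}+m_{11}).$$

By stability, $y$ and $sy$ are analytic on $|\zeta|\ge1$ and vanish at infinity. They are therefore orthogonal to constants. Also $s^2y=\eta sy-ty+1$.

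On the circle $s+\bar s=p|s|^2$, so $\langle sa,a'\rangle+\langle a,sa'\rangle=p\langle sa,sa'\rangle$ for all $a,a'$. Applying this to $(y,y')$, $(sy,y')$ and $(y,sy')$, and using the first relation in the other two, gives

$$m_{10}+m_{01}=pm_{11},\qquad tm_{00}=m_{11}-gm_{01},\qquad t'm_{00}=m_{11}-g'm_{10}.$$

Since $g,g',U>0$, the solutions form the line

$$(m_{00},m_{10},m_{01},m_{11})=\varrho\,(W,\ t-t'+pt'g,\ t'-t+ptg',\ U).$$

Thus $K=tt'\varrho(W+\bar pU)$. The remaining pair $(sy,sy')$ gives

$$(\eta+\eta'-p\eta\eta')m_{11}-t(1-p\eta')m_{01}-t'(1-p\eta)m_{10}-ptt'm_{00}=p.$$

Substitute the line into this equation, using

$$\eta+\eta'-p\eta\eta'=W+p(t+t')-p^2U-p^3tt',\qquad t(1-p\eta')-t'(1-p\eta)=\beta(t-t').$$

The left side becomes $\varrho\,[\beta(t-t')^2+UW-p^2tt'gg']$, which determines $\varrho$. □

## REFERENCES

[1] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy. 2024. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. In *ICML*.

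[2] B. Beckermann and A. Townsend. 2017. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38. arXiv:1609.09494.

[3] A. Camuto, G. Deligiannidis, M. A. Erdogdu, M. Gürbüzbalaban, U. Şimşekli, and L. Zhu. 2021. Fractal structure and generalization properties of stochastic optimization algorithms. In *NeurIPS*.

[4] P. Chaudhari and S. Soatto. 2018. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. In *ICLR*.

[5] R. Y. Chen, A. Gittens, and J. A. Tropp. 2012. The masked sample covariance estimator: An analysis using matrix concentration inequalities. *Information and Inference* 1.

[6] K. R. Davidson and S. J. Szarek. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

[7] I. Gitman, H. Lang, P. Zhang, and L. Xiao. 2019. Understanding the role of momentum in stochastic gradient methods. In *NeurIPS*.

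[8] M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy, and G. K. Dziugaite. 2023. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. In *ALT*.

[9] F. He, T. Liu, and D. Tao. 2019. Control batch size and learning rate to generalize well: Theoretical and empirical evidence. In *NeurIPS*.

[10] R. A. Horn and C. R. Johnson. 2013. *Matrix Analysis* (2nd ed.). Cambridge University Press.

[11] G. Lindmark and C. Altafini. 2018. Minimum energy control for complex networks. *Scientific Reports* 8. arXiv:1612.03082.

[12] K. Liu, L. Ziyin, and M. Ueda. 2021. Noise and fluctuation of finite learning rate stochastic gradient descent. In *ICML*. arXiv:2012.03636.

[13] R. Livni. 2023. Information theoretic lower bounds for information theoretic upper bounds. In *NeurIPS*.

[14] J. Ma and D. Yarats. 2019. Quasi-hyperbolic momentum and Adam for deep learning. In *ICLR*.

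[15] S. Mandt, M. D. Hoffman, and D. M. Blei. 2017. Stochastic gradient descent as approximate Bayesian inference. *JMLR* 18.

[16] D. A. McAllester. 1998. Some PAC-Bayesian theorems. In *COLT*.

[17] T. Penzl. 2000. Eigenvalue decay bounds for solutions of Lyapunov equations: The symmetric case. *Systems & Control Letters* 40.

[18] J. Sun, Y. Yang, G. Xun, and A. Zhang. 2023. Scheduling hyperparameters to improve generalization: From centralized SGD to asynchronous SGD. *ACM Trans. Knowl. Discov. Data* 17, 2, Article 29.

[19] J. A. Tropp. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

[20] A. Xu and M. Raginsky. 2017. Information-theoretic analysis of generalization capability of learning algorithms. In *NeurIPS*.
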